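\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ku}{\overline{K}}
\newcommand{\Kl}{\underline{K}}

\title{Over-the-Air Multi-Task Aggregation: Approximate Capacity and the Limits of Superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how much can be gained by superimposing several federated learning tasks on one uplink. For each task, an edge server must recover the modulo sum of independent local updates over a single-antenna Gaussian multiple-access channel with fixed gains and no feedback. The devices form classes, each with a common signal-to-noise ratio (SNR) and a common set of tasks. We prove an outer bound for arbitrary codes that, unlike the cut-set bound, tightens as the classes grow. When each task is hosted by one class, layered compute-and-forward comes within 1.17 bits of this bound per task and real channel use, for any number of tasks, class sizes and SNRs. The cut-set bound can be off by an unbounded amount. For every task assignment, once all classes are large enough, time division with slightly more than $e$ times the power matches any code. With one class per task and one task per class, we also find the largest factor by which superposition reduces the number of channel uses at high SNR. This factor exceeds one exactly when a single device has a larger SNR exponent than all the devices of another class together.
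\end{abstract}

\section{Introduction}
Federated learning \cite{mcmahan} trains a model on data that stay at edge devices. Its main communication cost is the repeated upload of local updates to an edge server (ES), which needs only their sum. Over-the-air computation \cite{ng07} lets the wireless channel form this sum, either from analog signals \cite{amiri} or from lattice codewords \cite{wilson,ng11}. For a single task, the coded approach is close to optimal. At a received signal-to-noise ratio (SNR) of $P$ per device, compute-and-forward delivers a modulo sum at rate at least $\frac12\log P$ however many devices take part, and no code exceeds $\frac12\log(1+P)$ \cite{ng11}.

Ma \emph{et al.} \cite{ma21} proposed over-the-air federated multi-task learning, in which $N$ tasks, each assigned to some of the devices, share the same channel uses. From experiments with a compressed sensing receiver, they reported an $N$-fold saving over time division multiplexing (TDM). Later work added inter-task power allocation \cite{ma22} and multiple antennas \cite{zhong}. These studies compare particular transceivers, and leave open how much the best non-orthogonal scheme can save. Several sums can be sent at once by uncoded scaling \cite{kakar} or by successive compute-and-forward \cite{nazer12,ncnc}. Related limits are known for an analog sum accompanied by individual messages \cite{frey}, for codes that must serve both computation and multiple access \cite{zhu}, and for networks with two receivers \cite{dong}. For several sums at one receiver, however, the outer bounds known to us are of cut-set type. They reduce the problem to an ordinary multiple-access channel, where superposition is optimal, and they do not tighten as devices are added.

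In this paper, we show that the number of devices decides whether superposition helps. We consider one round of aggregation of independent updates over a Gaussian uplink with fixed gains and no feedback. Devices with the same SNR and the same tasks form a class. A task whose $K$ devices are each received at power $q$ produces a signal of power $Kq$, so a layered scheme leaves a guard factor $K$ between this task and the next stronger one. Our main result is that, up to constant factors, no code avoids this guard when the $K$ devices form a class. It has three consequences.
\begin{itemize}
\item If each task is hosted by one class, the capacity region for exact modulo sums is determined within $\frac12\log_2 5<1.17$ bits per task. For overlapping assignments the gap is $\frac12\log_2(5\Gamma)$, where $\Gamma$ in (\ref{eq:Gamma}) does not depend on the SNRs (Theorem~\ref{thm:region}).
\item For any assignment in which every class has at least $K\ge5$ devices, TDM matches every code once each SNR $P_c$ is raised to $e(P_c+5\sum_{c'}P_{c'}/K)$ (Corollary~\ref{cor:tdm}).
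\item If tasks and classes correspond one to one, the largest high-SNR saving over TDM has an explicit formula (Corollary~\ref{cor:gain}).
\end{itemize}
The outer bound also applies to real-valued updates and lossy receivers, although we do not prove a matching inner bound for them.

The layered scheme is an instance of successive compute-and-forward \cite{nazer12,ncnc}, and our contribution is the converse. Its key step shows that signal dimensions occupied by a few devices at one noise level remain occupied by more devices at a proportionally higher noise level. This step builds on the monotonicity of Fisher information along the central limit theorem \cite{abbn,madiman,tulino}. It is close in spirit to Hochman's analysis of how repeated convolution fills out scales \cite{hochman}. We then integrate the information of each task along its own path, on which the noise rises while devices are removed.

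\section{System Model}
\subsection{Multi-Task Aggregation}
Logarithms are natural unless a base is shown, $a^+=\max\{a,0\}$, $\log^+a=\log\max\{a,1\}$, and $[k]=\{1,\dots,k\}$. There are $N$ tasks and $M$ devices, and the devices are partitioned into classes. Class $c$ has $K_c\ge1$ devices, each of which hosts the tasks in a nonempty set $\mathcal T_c\subseteq[N]$. Every task is hosted by some class. Device $m$ holds an update $\bm g_{nm}$ for each task $n$ that it hosts, and we set $\bm g_{nm}=\bm 0$ otherwise. The ES wants the aggregates
\begin{equation}
\bm g_n=\sum_{m=1}^M\bm g_{nm},\qquad n\in[N].
\end{equation}

Two tasks are \emph{linked} if they are joined by a sequence of tasks in which consecutive ones share a class. Every task is linked to itself. Let $\Ku_n$ be the number of devices hosting task $n$, and let $\Kl_n$ be the smallest size of a class that hosts a task linked to $n$. Define
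\begin{equation}\label{eq:Gamma}
\Gamma=\max_{n\in[N]}\Ku_n/\Kl_n .
\end{equation}
If each task is hosted by one class, then $\Gamma=1$, whatever the class sizes and the number of tasks per class. If all classes have the same size, then $\Gamma$ is the largest number of classes hosting a task.

\subsection{Over-the-Air Channel Model}
The uplink consists of $s$ real channel uses. The channel gains are fixed and known, and we absorb them into the inputs. The ES receives
\begin{equation}
\bm y=\sum_{m=1}^M\bm x_m+\bm z,\qquad \bm z\sim\mathcal N(\bm0,\bm I_s),
\end{equation}
where $\bm z$ is independent of the updates. The input $\bm x_m$ is an arbitrary function of all the updates held by device $m$. For a device in class $c$, it satisfies
\begin{equation}\label{eq:power}
\|\bm x_m\|^2\le sP_c,
\end{equation}
so that $P_c>0$ is the received SNR per device. A complex channel use counts as two real ones once each device cancels its own phase.

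A rate vector $\bm R\in[0,\infty)^N$ is \emph{achievable} if there is a sequence of codes with $s\to\infty$ and the following properties. The updates are independent, and those of task $n$ are uniform on a finite abelian group $\mathcal G_n$, chosen with the code, such that $\liminf s^{-1}\log|\mathcal G_n|\ge R_n$. The ES recovers $\bm g_1,\dots,\bm g_N$ from $\bm y$ with probability tending to one. The \emph{capacity region} $\mathcal C$ is the closure of the set of achievable vectors.

\section{Approximate Capacity of Over-the-Air Multi-Task Aggregation}
\subsection{Layered Transceiver Design}
A \emph{layering} consists of a total order $\prec$ on the tasks and powers $q_1,\dots,q_N\ge0$. Given guard factors $\bm G\in(0,\infty)^N$, it assigns to task $n$ the rate
\begin{equation}\label{eq:layer}
r_n=\frac12\log^+\frac{q_n}{F_n},\qquad F_n=\max\Big\{1,\ \max_{j\prec n}G_jq_j\Big\}.
\end{equation}
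Let $\mathcal L(\bm G,\bm P)$ be the closure of the set of $\bm R\ge\bm0$ for which some finitely supported distribution on layerings satisfies
\begin{equation}\label{eq:mix}
R_n\le\E[r_n]\ \ \forall n,\qquad \sum_{n\in\mathcal T_c}\E[q_n]\le P_c\ \ \forall c.
\end{equation}
This set is compact and convex. The TDM region $\mathcal D(\bm P)$ is defined in the same way, using only layerings with at most one nonzero power.

\subsubsection{Transmitter Design}
The block is divided into slots according to the distribution in (\ref{eq:mix}). In each slot, all hosts of task $n$ use the same two linear hash functions. Each host picks a nearly Gaussian grid sequence, of power below $q_n$, whose first hash is its update and whose second hash is a public value. A device sends the sum of the sequences of its tasks.

\subsubsection{Receiver Design}
By linearity, the ES knows the second hash of the real sum of the sequences in each layer. It uses this hash to decode the real sum of the top layer, reads off the aggregate from the first hash, subtracts the layer, and moves down.

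\begin{lemma}\label{lem:inner}
$\mathcal L(\overline{\bm K},\bm P)\subseteq\mathcal C$, where $\overline{\bm K}=(\Ku_1,\dots,\Ku_N)$.
\end{lemma}
\begin{IEEEproof}
These are the rates of \cite{nazer12,ncnc}. Appendix~\ref{app:inner} gives a direct proof under the constraint (\ref{eq:power}).
\end{IEEEproof}

\subsection{Analysis of Arbitrary Transceivers}
We now fix $s$ and arbitrary encoders satisfying (\ref{eq:power}). The converse needs only the following assumption.

\begin{assumption}\label{as:source}
The updates are mutually independent. For each task $n$, the updates of its hosts take values either in a countable abelian group, or in $\mathbb R^{d_n}$ with finite variance. They have a common finite entropy $H_n$.
\end{assumption}

Here $H$ denotes Shannon entropy in the first case and differential entropy in the second. We measure what the ES learns about task $n$ by
\begin{equation}\label{eq:Rtilde}
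\tilde R_n=\frac1s\big(H_n-H(\bm g_n\mid\bm y)\big)^+ .
\end{equation}

We use three standard identities \cite{gsv,payaro}. Let $\bm x$ be bounded, let $(\bm x,W)$ be independent of $\bm z$, and put $\bm y'=\bm x+\gamma^{-1/2}\bm z$ and $\bm C=\operatorname{Cov}(\bm x\mid\bm y',W)$. Then
\begin{subequations}
\begin{align}
\partial_\gamma I(\bm x;\bm y'\mid W)&=\tfrac12\E\tr\bm C,\label{eq:immse}\\
\partial_\gamma\E\tr\bm C&=-\E\tr\bm C^2,\label{eq:dmmse}\\
\nabla_{\bm y'}\E[\bm x\mid\bm y',W]&=\gamma\bm C.\label{eq:jac}
\end{align}
\end{subequations}

Consider the subnetwork formed by a set $S\subseteq[M]$ of devices, with noise variance $e^u$. Its signals are
\[
\bm x^S=\sum_{m\in S}\bm x_m,\quad \bm y_u^S=\bm x^S+e^{u/2}\bm z,\quad \bm g_n^S=\sum_{m\in S}\bm g_{nm}.
\]
Write $\bm g^S_{>n}=(\bm g^S_{n+1},\dots,\bm g^S_N)$, and define
\begin{align}
\delta_n(S,u)&=\frac1s\E\big\|\bm z-\E[\bm z\mid\bm y^S_u,\bm g^S_{>n}]\big\|^2,\\
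\phi_n(S,u)&=\frac1sH(\bm g_n^S\mid\bm y^S_u,\bm g^S_{>n}).
\end{align}
The first quantity is defined for $0\le n\le N$. It can be read as the fraction of dimensions that the subnetwork occupies at level $u$ once the aggregates of tasks $n+1,\dots,N$ are known. The second is the equivocation of task $n$. We use it only when $S$ contains a host of task $n$, in which case it is finite.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{as:source}, $0\le\delta_0\le\dots\le\delta_N\le1$, the function $\phi_n(S,u)$ is nondecreasing in $S$, and
\begin{equation}\label{eq:dphi}
\partial_u\phi_n(S,u)=\tfrac12\big(\delta_n(S,u)-\delta_{n-1}(S,u)\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The first claim holds because conditioning reduces the estimation error. For $S\subseteq S'$, conditioning further on the updates in $S'\setminus S$ turns $\phi_n(S',u)$ into $\phi_n(S,u)$, which gives the second. Finally,
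\[
s\phi_n=H(\bm g_n^S)-I(\bm x^S;\bm y_u^S\mid\bm g^S_{>n})+I(\bm x^S;\bm y_u^S\mid\bm g^S_{>n-1}),
\]
and (\ref{eq:dphi}) follows from (\ref{eq:immse}) with $\gamma=e^{-u}$.
\end{IEEEproof}

Next we shrink the network in a continuous way. Let
\begin{equation}\label{eq:eta}
\eta(k)=\sum_{i=2}^k\frac1i\ \ge\ \log k-\frac12,\qquad \eta(1)=0.
\end{equation}
Independently for each class $c$, draw a uniform ordering of its devices and a uniform $\omega_c\in(0,1)$. For $\lambda\ge0$, define a random set $S(\lambda)$ as follows. If $\lambda>\eta(K_c)$, it contains no device of class $c$. Otherwise it contains the first device, and for $2\le k\le K_c$ it contains the $k$-th device exactly when
\begin{equation}
\eta(k-1)+\omega_c/k\le\eta(K_c)-\lambda .
\end{equation}
Then $S(0)=[M]$, and $S(\lambda)$ shrinks as $\lambda$ grows. It retains about a fraction $e^{-\lambda}$ of each large class. We write $\bar\delta_n(\lambda,u)$ and $\bar\phi_n(\lambda,u)$ for the averages of the numbers $\delta_n(S,u)$ and $\phi_n(S,u)$ over $S=S(\lambda)$.

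\begin{lemma}\label{lem:persist}
Under Assumption~\ref{as:source}, for $0\le n\le N$, $u\in\mathbb R$ and $0\le\theta\le\lambda$,
\begin{equation}\label{eq:persist}
\bar\delta_n(\lambda,u)\le\bar\delta_n(\lambda-\theta,u+\theta).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:persist}.
\end{IEEEproof}

Lemma~\ref{lem:persist} is the source of the guard factor. It says that raising the noise by a factor $e^\theta$ frees no dimensions if about $e^\theta$ times as many devices are present.

The last ingredient limits the information that a single device can deliver at high noise levels. Let
\begin{equation}
\iota_{nm}(u)=\frac1sI\big(\bm g_{nm};\bm y_u^{\{m\}}\,\big|\,\bm g_{>n}^{\{m\}}\big).
\end{equation}
The following is the energy bound for the wideband degraded broadcast channel; compare \cite{lapidoth}.

\begin{lemma}\label{lem:energy}
Let device $m$ be in class $c$, and let the numbers $\beta_n$, $n\in\mathcal T_c$, be nondecreasing in $n$. Then
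\begin{equation}
\sum_{n\in\mathcal T_c}2e^{\beta_n}\iota_{nm}(\beta_n)\le P_c .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $\mathcal T_c=\{n_1<\dots<n_L\}$. Put $\psi_0=0$ and
\[
\psi_i(u)=\frac{2e^u}{s}I\big(\bm x_m;\bm y_u^{\{m\}}\,\big|\,\bm g_{>n_i}^{\{m\}}\big).
\]
The $i$-th term of the sum is $\psi_i(\beta_{n_i})-\psi_{i-1}(\beta_{n_i})$. By (\ref{eq:immse}), $\psi_i(u)$ is the average of a normalized mean squared error over $\gamma\in(0,e^{-u})$. It is therefore nondecreasing in $u$ and at most $P_c$. Hence the sum is at most $\psi_L(\beta_{n_L})\le P_c$.
\end{IEEEproof}

\subsection{Capacity Analysis}
Lemmas~\ref{lem:basic}--\ref{lem:energy} lead to a bound on every weighted sum rate. The tasks may be numbered in any order, so there is no loss in sorting the weights.

\begin{thm}\label{thm:weighted}
Let Assumption~\ref{as:source} hold. Fix weights $\mu_1\ge\dots\ge\mu_N>0$ and a price $\nu_c>0$ for each class, and put
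\begin{equation}\label{eq:alpha}
\bar\nu_n=\sum_{c:\,n\in\mathcal T_c}\nu_c,\quad \alpha_n=\log^+\frac{\mu_n}{2\bar\nu_n},\quad\kappa_n=\eta(\Kl_n).
\end{equation}
Then, for every $s$ and all encoders satisfying (\ref{eq:power}),
\begin{equation}\label{eq:weighted}
\sum_{n=1}^N\mu_n\tilde R_n\le\frac V2+\sum_c\nu_cP_c,
\end{equation}
where, with the convention $\alpha_{n_0}=\kappa_{n_0}=0$,
\begin{equation}\label{eq:V}
V=\max_{L,\ n_1<\dots<n_L}\ \sum_{i=1}^L\mu_{n_i}\big(\alpha_{n_i}-\alpha_{n_{i-1}}-\kappa_{n_{i-1}}\big).
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:weighted}.
\end{IEEEproof}

The maximum in (\ref{eq:V}) is attained by a chain, possibly empty, whose terms are all positive. Indeed, suppose that the $i$-th bracket equals $w\le0$. Deleting $n_i$ changes the sum by $-\mu_{n_i}w\ge0$ if $i=L$, and otherwise by
\begin{equation}\label{eq:delete}
(\mu_{n_{i+1}}-\mu_{n_i})w+\mu_{n_{i+1}}\kappa_{n_i}\ge0 .
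\end{equation}
Such a chain describes a layering, in which task $n_i$ fills the levels between $\alpha_{n_{i-1}}+\kappa_{n_{i-1}}$ and $\alpha_{n_i}$. This correspondence gives the main result.

\begin{thm}\label{thm:region}
Let $\underline{\bm K}=(\Kl_1,\dots,\Kl_N)$. Under Assumption~\ref{as:source}, all encoders satisfying (\ref{eq:power}) have $\tilde{\bm R}\in\mathcal L(\underline{\bm K}/5,e\bm P)$. Consequently,
\begin{equation}\label{eq:sandwich}
\mathcal L(\overline{\bm K},\bm P)\ \subseteq\ \mathcal C\ \subseteq\ \mathcal L(\underline{\bm K}/5,\,e\bm P).
\end{equation}
If $\bm R$ lies in the outer region, then the vector with entries $\big(R_n-\frac12\log(5\Gamma)\big)^+$ lies in the inner region.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:region}.
\end{IEEEproof}

When each task is hosted by one class, the two sides of (\ref{eq:sandwich}) differ only through the absolute constants $5$ and $e$. The comparison is multiplicative, so it remains informative when the individual rates are well below one bit. The power factor $e$ cannot be reduced. With one task, one class and $P\to0$, decoding all $K$ updates achieves $\frac1{2K}\log(1+KP)\sim P/2$, whereas the largest rate in $\mathcal L(G,aP)$ is $aP/(2e)$.

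Theorem~\ref{thm:region} also constrains other kinds of updates. For independent sparsified integer-valued updates that are summed without error, $\tilde R_n=H_n/s$. For independent updates $\bm g_{nm}\sim\mathcal N(\bm0,\sigma_n^2\bm I_{d_n})$ whose sum is estimated with mean squared error $D_n$ per entry, the maximum entropy bound gives
\begin{equation}
\tilde R_n\ge\frac{d_n}{2s}\log^+\frac{\sigma_n^2}{D_n}.
\end{equation}
This restricts analog and hybrid transceivers whenever $D_n<\sigma_n^2$.

\section{Comparison with Time Division}
In this section, we use the bounds to measure the advantage of non-orthogonal transmission. We first allow arbitrary assignments.

\begin{coro}\label{cor:tdm}
Suppose that every class has at least $K\ge5$ devices, and let $P_\Sigma=\sum_cP_c$. Then
\begin{equation}
\mathcal D(\bm P)\subseteq\mathcal C\subseteq\mathcal D(\bm P'),\qquad P_c'=e\Big(P_c+\frac{5P_\Sigma}{K}\Big).
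\end{equation}
\end{coro}
\begin{IEEEproof}
The first inclusion follows from Lemma~\ref{lem:inner}. For the second, let $G=K/5\ge1$, so that $\mathcal C\subseteq\mathcal L(G\bm1,e\bm P)$. Consider a layering with at least two positive rates, and let $q$ be the power of the highest task with positive rate. By (\ref{eq:layer}), the rates sum to at most $\frac12\log(q/G)$. They are therefore also achieved by TDM within the slot at power $q/G$, with time shares proportional to the rates. Make this replacement in all such slots. In the other slots, switch off the tasks of zero rate. The average power of any class grows by at most $\sum_n\E[q_n]/G\le eP_\Sigma/G$.
\end{IEEEproof}

The sum $P_\Sigma$ counts one device per class. Thus, for $K\gg P_\Sigma/\min_cP_c$, no coding across tasks is worth more than about $10\log_{10}e\approx4.34$~dB, at any point of the region.

Next, suppose that class $n$ hosts task $n$ alone, for $n\in[N]$, and that $1<P_1\le\dots\le P_N$. A time share $\tau$ gives task $n$ the rate $\frac\tau2\log P_n+O(1)$, even with the best single-task code. Hence, for fixed $N$ and $P_1\to\infty$, TDM needs $(1+o(1))\sum_n2B_n/\log P_n$ channel uses to deliver long aggregates of $B_n$ nats. Up to the factor $1+o(1)$, the largest saving over TDM, over all loads and all codes, is
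\begin{equation}
\Lambda=\max_{\bm R\in\mathcal C}\sum_{n=1}^N\frac{2R_n}{\log P_n}.
\end{equation}

\begin{coro}\label{cor:gain}
In this one-to-one setting,
\begin{equation}
\Lambda^\star\le\Lambda\le\Lambda^\star+\frac32\sum_{n=1}^N\frac1{\log P_n},
\end{equation}
where
\begin{equation}\label{eq:Lstar}
\Lambda^\star=1+\max_{\substack{L\ge1\\ n_1<\dots<n_L}}\sum_{i=2}^L\Big(1-\frac{\log(K_{n_{i-1}}P_{n_{i-1}})}{\log P_{n_i}}\Big).
\end{equation}
Moreover, $\Lambda^\star>1$ if and only if $P_n>K_jP_j$ for some $j,n$.
\end{coro}
\begin{IEEEproof}
Apply Theorem~\ref{thm:weighted} with $\mu_n=2/\log P_n$ and $\nu_n=\mu_n/(2P_n)$. Then $\alpha_n=\log P_n$, and $V/2\le\Lambda^\star+\frac12\sum_n1/\log P_n$ by (\ref{eq:eta}). Together with Fano's inequality (\ref{eq:fano}), this gives the upper bound. By the argument in (\ref{eq:delete}), the maximum in (\ref{eq:Lstar}) is attained by a chain with positive terms. Setting $q_n=P_n$ on this chain and $q_n=0$ elsewhere in Lemma~\ref{lem:inner} gives the lower bound. The last claim is immediate from (\ref{eq:Lstar}).
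\end{IEEEproof}

In particular, let $P_n=\rho^{a_n}$ and $K_n=\lceil\rho^{b_n}\rceil$, with $a_n>0$, $b_n\ge0$ and $\rho\to\infty$. The limit of $\Lambda$ exceeds one exactly when $a_n>a_j+b_j$ for some $j$ and $n$. For two tasks with $(a_1,a_2)=(1,2)$, the limit is $1+(1-b_1)^+/2$. The cut-set bound, obtained by revealing the updates of all but one device per class, permits $R_1=R_2=\frac12\log\rho$ for every $b_1$. When $b_1\ge1$, Corollary~\ref{cor:gain} gives $2R_1+R_2\le\log\rho+9/4$. The gap between the cut-set bound and $\mathcal C$ is therefore unbounded.

A saving close to $N$ requires $\log P_{n+1}\gg\log(K_nP_n)$ for every $n<N$, and equal SNRs give $\Lambda^\star=1$. This does not contradict the experiments in \cite{ma21}. They measure test accuracy under lossy reconstruction, and the TDM baseline there attains a smaller aggregation error.

\section{Conclusion}
We proved an outer bound for over-the-air aggregation of several tasks with independent updates and no feedback. It shows that the guard factor of layered compute-and-forward is unavoidable up to a constant when each task is hosted by one class, and it determines the capacity region for exact modulo sums within 1.17 bits per task in that case. For all assignments, TDM is optimal within a constant power factor once the classes are large. The exact region, the removal of $\Gamma$ for overlapping assignments, and the effect of feedback remain open.

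\appendices

\section{Proof of Lemma~\ref{lem:inner}}\label{app:inner}
The argument uses the linear hashing of \cite{korner,padakandla}, analyzed in the manner of \cite{yassaee}.

Consider one layering. Set the powers of the tasks with zero rate to zero, which lowers no rate, and number the other tasks $1,\dots,L$ from the bottom. Put $\ell_0=1$ and $\ell_i=\Ku_iq_i$. By induction, $F_i=\ell_{i-1}<q_i\le\ell_i$. Let
\[
p_i=(\ell_i-\ell_{i-1})/\Ku_i\in(0,q_i).
\]

Fix a small $\epsilon>0$. For every small $\Delta>0$, rounding and truncating a Gaussian of variance slightly below $p_i$ gives a zero-mean, finitely supported variable $\xi_i\in\Delta\mathbb Z$, of variance at most $p_i$, with
\[
H(\xi_i)+\log\Delta\ge\tfrac12\log(2\pi ep_i)-\epsilon .
\]
Let $\Xi_i$ be a sum of $\Ku_i$ copies of $\xi_i$, and let $Y_i=\Xi_1+\dots+\Xi_i+Z$ with $Z\sim\mathcal N(0,1)$ and all summands independent. The best linear estimate of $\Xi_i$ from $Y_i$ has error at most $\Ku_ip_i\ell_{i-1}/\ell_i=p_ie^{-2r_i}$. Adding a uniform dither to $\Xi_i$ and using the maximum entropy bound, we get
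\[
H(\Xi_i\mid Y_i)+\log\Delta\le\tfrac12\log\big(2\pi e(p_ie^{-2r_i}+\Delta^2/12)\big).
\]
Hence $H(\xi_i)-H(\Xi_i\mid Y_i)\ge r_i-2\epsilon$ for small $\Delta$.

Choose a prime $\mathsf p$ so large that, for each $i$, the values of $\Xi_i/\Delta$ are distinct modulo $\mathsf p$. Let $\bm A_i$ and $\bm B_i$ be independent uniform matrices over $\mathbb F_{\mathsf p}$ with $s$ columns. Choose their numbers of rows so that their rates, in nats per column, tend to $r_i-4\epsilon$ and $H(\Xi_i\mid Y_i)+\epsilon$, respectively.

First consider an ideal system. Each host $m$ of task $i$ draws $\bm x_{im}$ with independent entries distributed as $\xi_i$, and defines
\[
\bm g_{im}=\bm A_i(\bm x_{im}/\Delta),\quad \bm b_{im}=\bm B_i(\bm x_{im}/\Delta)\pmod{\mathsf p}.
\]
The ES is given the $\bm b_{im}$, and so it knows the $\bm B_i$-hash of $\sum_m\bm x_{im}$. The rate of this hash exceeds $H(\Xi_i\mid Y_i)$. By the Slepian--Wolf theorem for linear codes \cite{csiszar}, the ES recovers $\sum_m\bm x_{im}$ for $i=L,\dots,1$ in turn, with probability tending to one. Applying $\bm A_i$ yields $\bm g_i$.

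The two hash rates add up to at most $H(\xi_i)-\epsilon$ in the limit. By the leftover hash lemma \cite{hill} and typicality, the pairs $(\bm g_{im},\bm b_{im})$ are jointly within total variation $o(1)$ of being uniform and independent of the matrices. In the actual system, we draw the $\bm b_{im}$ uniformly in public. Each device samples $\bm x_{im}$ from its ideal conditional law given the matrices, $\bm b_{im}$ and the true update, and uses $\bm0$ if this law is undefined. The two systems are within total variation $o(1)$, so decoding again succeeds.

For a distribution as in (\ref{eq:mix}), concatenate such slots, using a common prime. Since $p_i<q_i$, the law of large numbers gives (\ref{eq:power}) with probability tending to one. A device that would violate it stays silent. Finally, fix the public and private randomness at a value with no more than the average error probability, and let $\epsilon\to0$.

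\section{Proof of Lemma~\ref{lem:persist}}\label{app:persist}
We use three known inequalities for square-integrable vector-valued functions.
\begin{itemize}
\item \emph{Gaussian Poincar\'e} \cite{blm}: for smooth $\bm f$, $\E\|\bm f(\bm z)-\E\bm f(\bm z)\|^2\le\E\|\nabla\bm f(\bm z)\|_F^2$.
\item \emph{Efron--Stein} \cite{blm}: if $\bm f$ is a function of independent variables and $\bm f_j$ does not depend on the $j$-th one, then $\E\|\bm f-\E\bm f\|^2\le\sum_j\E\|\bm f-\bm f_j\|^2$.
\item \emph{Variance drop} \cite{abbn}: if $\bm f_1,\dots,\bm f_{k+1}$ are zero-mean functions of $k+1$ independent variables and $\bm f_j$ does not depend on the $j$-th one, then $\E\|\sum_j\bm f_j\|^2\le k\sum_j\E\|\bm f_j\|^2$.
\end{itemize}

Fix $n$ and drop it from the notation. Let $O_S=(\bm y_u^S,\bm g^S_{>n})$ and $\hat{\bm z}_S=\E[\bm z\mid O_S]$. This estimate is a function of $\bm z$ and of the updates in $S$. Let $S\subseteq S'$. The updates in $S'\setminus S$ are independent of $(\bm z,O_S)$, and together with $O_S$ they determine $O_{S'}$. Hence $\hat{\bm z}_{S'}=\E[\hat{\bm z}_S\mid O_{S'}]$, and
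\begin{equation}\label{eq:pyth}
\begin{split}
\E\|\hat{\bm z}_S-\hat{\bm z}_{S'}\|^2&=\E\|\hat{\bm z}_S\|^2-\E\|\hat{\bm z}_{S'}\|^2\\
&=s\big(\delta(S',u)-\delta(S,u)\big).
\end{split}
\end{equation}
Let $\E_c$ integrate out the updates of class $c$, and put
\[
v_c(S)=\frac1s\E\|\hat{\bm z}_S-\E_c\hat{\bm z}_S\|^2 .
\]

\emph{Step 1: Raising the noise.} We claim that
\begin{equation}\label{eq:step1}
\partial_u\delta(S,u)\ge-\sum_cv_c(S).
\end{equation}
Let $\bm w=\bm z-\hat{\bm z}_S=e^{-u/2}(\E[\bm x^S\mid O_S]-\bm x^S)$ and $\bm\Sigma=e^{-u}\operatorname{Cov}(\bm x^S\mid O_S)$. Then $s\delta=\E\|\bm w\|^2=\E\tr\bm\Sigma$, and (\ref{eq:dmmse}) gives
\[
s\,\partial_u\delta=\E\tr\bm\Sigma^2-\E\|\bm w\|^2 .
\]
Let $U$ be the collection of all updates. For fixed $U$, (\ref{eq:jac}) gives $\nabla_{\bm z}\bm w=\bm\Sigma$. The Poincar\'e inequality therefore yields
\[
s\,\partial_u\delta\ge-\E\big\|\E[\bm w\mid U]\big\|^2=-\E\big\|\E[\hat{\bm z}_S\mid U]\big\|^2 .
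\]
Since $\E\hat{\bm z}_S=\bm0$ and $\bm z$ is independent of $U$,
\[
\E[\hat{\bm z}_S\mid U]=\E\big[\hat{\bm z}_S-\E[\hat{\bm z}_S\mid\bm z]\,\big|\,U\big].
\]
By Jensen's inequality, the mean square of this vector is at most $\E\|\hat{\bm z}_S-\E[\hat{\bm z}_S\mid\bm z]\|^2$. The Efron--Stein inequality, applied over the classes for fixed $\bm z$, bounds this by $s\sum_cv_c(S)$. This proves (\ref{eq:step1}).

\emph{Step 2: Adding a device.} Fix the devices of $S$ outside class $c$. Let $\delta^{(k)}$ and $v^{(k)}$ be the averages of $\delta(S,u)$ and $v_c(S)$ when $S$ contains a uniformly chosen $k$-subset of class $c$. We claim that, for $1\le k<K_c$,
\begin{equation}\label{eq:step2}
\max\{v^{(k)},v^{(k+1)}\}\le(k+1)\big(\delta^{(k+1)}-\delta^{(k)}\big).
\end{equation}
Let $S$ contain $k+1$ devices of class $c$. Let $j$ range over them, and write $S_j=S\setminus\{j\}$. The Efron--Stein inequality and (\ref{eq:pyth}) give
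\[
v_c(S)\le\sum_j\big(\delta(S,u)-\delta(S_j,u)\big).
\]
Averaging over $S$ gives the bound on $v^{(k+1)}$.

For the other bound, note that $\hat{\bm z}_S$ is the conditional expectation of $\frac1{k+1}\sum_j\hat{\bm z}_{S_j}$ given $O_S$. Split each $\hat{\bm z}_{S_j}$ into $\E_c\hat{\bm z}_{S_j}$ and $\bm f_j=\hat{\bm z}_{S_j}-\E_c\hat{\bm z}_{S_j}$. Parts of the first kind are orthogonal to parts of the second kind. Apply Jensen's inequality to the former. Apply the variance drop inequality to the latter, conditionally on $\bm z$ and on the other classes. This gives
\begin{align*}
\E\|\hat{\bm z}_S\|^2&\le\frac1{k+1}\sum_j\Big(\E\|\E_c\hat{\bm z}_{S_j}\|^2+\frac k{k+1}\E\|\bm f_j\|^2\Big)\\
&=\frac1{k+1}\sum_j\Big(\E\|\hat{\bm z}_{S_j}\|^2-\frac{s\,v_c(S_j)}{k+1}\Big).
\end{align*}
Using (\ref{eq:pyth}) and averaging over $S$ gives the bound on $v^{(k)}$.

\emph{Step 3: Doing both at once.} Let $\Psi(\theta)=\bar\delta(\lambda-\theta,u+\theta)$ for $\theta\in[0,\lambda]$. This function is continuous except where a class enters $S(\lambda-\theta)$. At such a point it can only jump upward, by (\ref{eq:pyth}). Outside finitely many values of $\theta$, each class that is present satisfies
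\[
\eta(K_c)-\lambda+\theta=\eta(k_c)+\frac{\pi_c}{k_c+1}
\]
for some $1\le k_c<K_c$ and $\pi_c\in(0,1)$. It then has $k_c+1$ devices in the subnetwork with probability $\pi_c$, and $k_c$ devices otherwise, independently of the other classes. Also $d\pi_c/d\theta=k_c+1$. By the product rule,
\[
\Psi'(\theta)=\E[\partial_u\delta]+\sum_{c\text{ present}}(k_c+1)\,\E\big[\delta^{(k_c+1)}-\delta^{(k_c)}\big],
\]
where the expectations are over the subnetwork. By (\ref{eq:step2}), the term of class $c$ is at least $\E[v_c]$. Absent classes have $v_c=0$. Hence $\Psi'\ge0$ by (\ref{eq:step1}), which proves (\ref{eq:persist}).

\section{Proof of Theorem~\ref{thm:weighted}}\label{app:weighted}
\emph{Step 1: One path for each task.} Let $V_n$ be the largest value in (\ref{eq:V}) among the chains ending at $n$. Then $V=\max_nV_n$, and
\begin{equation}\label{eq:DP}
V_n\ge\mu_n\alpha_n\ge0,\qquad V_n\ge V_j+\mu_n(\alpha_n-\alpha_j-\kappa_j)
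\end{equation}
for all $j<n$. For $t\in[0,V]$, define
\begin{align*}
a_n(t)&=\alpha_n+(t-V_n)/\mu_n,\\
u_n(t)&=\max\{0,a_1(t),\dots,a_n(t)\},\\
\lambda_n(t)&=u_N(t)-u_n(t).
\end{align*}
These functions are continuous and piecewise linear, and they have the following properties.
\begin{enumerate}
\item[(P1)] $u_n(0)=\lambda_n(0)=0$. This holds because $a_n(0)\le0$ by (\ref{eq:DP}).
\item[(P2)] $0\le u_n'\le1/\mu_n$, because $\mu_j\ge\mu_n$ for $j\le n$.
\item[(P3)] $\lambda_n$ is nondecreasing in $t$. Indeed, for $n<N$ we have $\lambda_n=\max_{i>n}(a_i-u_n)^+$, and each such $a_i$ has slope at least $1/\mu_n$.
\item[(P4)] $\lambda_1\ge\dots\ge\lambda_N=0$, and $u_n+\lambda_n$ does not depend on $n$.
\item[(P5)] $u_j(V_j)\ge\alpha_j$ and $\lambda_j(V_j)\le\kappa_j$. The first bound holds because $a_j(V_j)=\alpha_j$. The second then follows because (\ref{eq:DP}) gives $a_i(V_j)\le\alpha_j+\kappa_j$ for $i>j$.
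\end{enumerate}

\emph{Step 2: The tasks share one unit of dimension.} Define
\[
\tau_n(t)=\bar\delta_n\big(\lambda_n(t),u_n(t)\big)-\bar\delta_{n-1}\big(\lambda_n(t),u_n(t)\big)\ge0 .
\]
By (P4) and Lemma~\ref{lem:persist} with $\theta=\lambda_n-\lambda_{n+1}$, we have $\bar\delta_n(\lambda_n,u_n)\le\bar\delta_n(\lambda_{n+1},u_{n+1})$ for $n<N$. The sum of the $\tau_n$ therefore telescopes:
\begin{equation}\label{eq:unit}
\sum_{n=1}^N\tau_n(t)\le\bar\delta_N\big(0,u_N(t)\big)\le1 .
\end{equation}

\emph{Step 3: Integration along the paths.} For each $n$, choose $j=j(n)$ to maximize $\alpha_j$ among the tasks $j\le n$ that are linked to $n$. Put $\beta_n=\alpha_{j}$ and $t_n=V_{j}$. Then $\beta_n\ge\alpha_n$, and $\beta_n$ is nondecreasing in $n$ on each $\mathcal T_c$. Linked tasks have equal $\kappa$, so (P4) and (P5) give
\begin{equation}\label{eq:exit}
u_n(t_n)\ge\beta_n,\qquad\lambda_n(t_n)\le\kappa_n .
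\end{equation}
Every class $c$ hosting task $n$ has $\eta(K_c)\ge\kappa_n$. By (P3), its first device thus belongs to $S(\lambda_n(t))$ for all $t\le t_n$. Hence
\[
\Phi_n(t)=\bar\phi_n\big(\lambda_n(t),u_n(t)\big)
\]
is well defined on $[0,t_n]$, and it is piecewise continuously differentiable. By Lemma~\ref{lem:basic}, $\bar\phi_n$ is nonincreasing in $\lambda$. By (P3), the change in $\lambda_n$, including any jumps that it causes, can therefore only decrease $\Phi_n$. Using (\ref{eq:dphi}) and (P2) for the change in $u_n$, we obtain
\begin{equation}\label{eq:path}
\Phi_n(t_n)-\Phi_n(0)\le\frac1{2\mu_n}\int_0^V\tau_n(t)\,dt .
\end{equation}

At the start of the path, (P1) gives $\Phi_n(0)\le H(\bm g_n\mid\bm y)/s$. At the end, fix a class $c$ hosting task $n$, and shrink the subnetwork to the first device of that class. This device is uniformly distributed in its class. By Lemma~\ref{lem:basic} and (\ref{eq:exit}),
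\[
\Phi_n(t_n)\ge H_n/s-\bar\iota_{nc}(\beta_n),
\]
where $\bar\iota_{nc}$ is the average of $\iota_{nm}$ over the devices $m$ of class $c$. Substituting both bounds into (\ref{eq:path}) yields
\begin{equation}\label{eq:pertask}
\mu_n\tilde R_n\le\frac12\int_0^V\tau_n\,dt+\mu_n\min_{c:\,n\in\mathcal T_c}\bar\iota_{nc}(\beta_n).
\end{equation}
The positive part in (\ref{eq:Rtilde}) is harmless here, since the right side is nonnegative.

\emph{Step 4: The power constraints.} By (\ref{eq:alpha}), $\mu_n\le2\bar\nu_ne^{\beta_n}$. The last terms of (\ref{eq:pertask}) therefore sum to at most
\[
\sum_c\nu_c\sum_{n\in\mathcal T_c}2e^{\beta_n}\bar\iota_{nc}(\beta_n)\le\sum_c\nu_cP_c,
\]
by Lemma~\ref{lem:energy}. By (\ref{eq:unit}), the integral terms sum to at most $V/2$. This proves (\ref{eq:weighted}).

\section{Proof of Theorem~\ref{thm:region}}\label{app:region}
Let $G_n=\Kl_n/5$ and $\mathcal L^\circ=\mathcal L(\bm G,e\bm P)$. This set is compact, convex and closed downward in the nonnegative orthant. To prove $\tilde{\bm R}\in\mathcal L^\circ$, it is therefore enough to show that $\bm\mu\cdot\tilde{\bm R}\le\max_{\bm R\in\mathcal L^\circ}\bm\mu\cdot\bm R$ for every positive vector $\bm\mu$. Number the tasks so that $\mu_1\ge\dots\ge\mu_N$.

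The layering with all powers zero satisfies the power constraints strictly. Lagrange duality therefore gives
\begin{equation}\label{eq:dual}
\max_{\bm R\in\mathcal L^\circ}\bm\mu\cdot\bm R=\inf_{\bm\nu>\bm0}\Big\{\sum_c\nu_cP_c+\sup\sum_n\Big(\mu_nr_n-\frac{\bar\nu_nq_n}e\Big)\Big\},
\end{equation}
where the supremum is over layerings and the multiplier of class $c$ is written as $\nu_c/e$. Restricting to positive multipliers does not change the infimum, because raising them by $\epsilon$ raises the expression in braces by at most $\epsilon\sum_cP_c$.

Fix $\bm\nu$, and take a chain $n_1<\dots<n_L$ that attains (\ref{eq:V}) with positive terms. Along it, $\alpha_{n_i}$ is positive and $\alpha_{n_i}+\kappa_{n_i}$ increases. Use the natural order of the tasks, with $q_n=e^{\alpha_n+1}$ on the chain and $q_n=0$ elsewhere. On the chain, $\bar\nu_nq_n/e=\mu_n/2$. By (\ref{eq:eta}) and $\log5>3/2$, we have $\log G_n+1\le\kappa_n$. Hence $\log F_{n_i}\le\alpha_{n_{i-1}}+\kappa_{n_{i-1}}$, and
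\[
\mu_{n_i}r_{n_i}-\frac{\bar\nu_{n_i}q_{n_i}}e\ge\frac{\mu_{n_i}}2\big(\alpha_{n_i}-\alpha_{n_{i-1}}-\kappa_{n_{i-1}}\big).
\]
The supremum in (\ref{eq:dual}) is thus at least $V/2$. By Theorem~\ref{thm:weighted}, the expression in braces is at least $\bm\mu\cdot\tilde{\bm R}$ for every $\bm\nu$. This proves $\tilde{\bm R}\in\mathcal L^\circ$.

For uniform updates and error probability $P_{\rm e}$, Fano's inequality gives
\begin{equation}\label{eq:fano}
s\tilde R_n\ge(1-P_{\rm e})\log|\mathcal G_n|-\log2 .
\end{equation}
Hence $\mathcal C\subseteq\mathcal L^\circ$, and Lemma~\ref{lem:inner} completes the proof of (\ref{eq:sandwich}).

Finally, take a distribution on layerings that is admissible for $\mathcal L^\circ$. Divide all powers by $e$, and replace $\bm G$ by $\overline{\bm K}$. The power constraints $\bm P$ are then met. Each $F_n$ is multiplied by at most $5\Gamma/e$, so each $r_n$ decreases by at most $\frac12\log(5\Gamma)$. This proves the last claim.

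\end{document}
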